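# CARVE: Minimax Regret in Interval MDPs Is ∃∀ℝ-Complete, and Undecidable with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of minimax regret in Markov decision processes whose transition probabilities lie in independent intervals. Checking a regret bound for a given stationary policy is $\forall\mathbb R$-complete. Deciding whether some stationary policy meets the bound is $\exists\forall\mathbb R$-complete. This closes the gaps left by Engelen, Junges, Pérez and Suilen (2026), and the second gap was open even for coupled uncertainty. For history-dependent policies, the problem is undecidable. All three results hold for every fixed rational discount factor and for arbitrarily narrow intervals. The proofs use relative pessimism: subtracting the value of one reference policy can impose arbitrary polynomial equations on an adversary who chooses every transition independently.

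## 1 Introduction

A planner that knows an MDP only up to a set of plausible models must decide how to score a policy. One score is the worst-case return. Another is the worst-case *regret*, the largest shortfall from the optimal return of the same model. The standard structural assumption is $(s,a)$-rectangularity, under which different state-action pairs are uncertain independently. It makes the worst-case return amenable to dynamic programming (Iyengar, 2005), and the corresponding decision problem is P-complete (Suilen and Pérez, 2026).

Regret is much less well understood. Xu and Mannor (2009) proved NP-hardness for uncertain rewards. Ahmed et al. (2013) and Rigter et al. (2021) developed algorithms for uncertain transitions. Petrik et al. (2016) gave an NP-hardness argument for regret against a fixed baseline.

The strongest bounds we know of are those of Engelen et al. (2026), listed below. Here SQRS refers to comparing sums of square roots. Their completeness results need either uncertainty that is coupled across state-action pairs or a portfolio of several policies. They leave the single-policy problems open for rectangular uncertainty, and leave single-policy synthesis open even for general polytopes.

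| Problem, under $(s,a)$-rectangular uncertainty | Engelen et al. (2026) | This paper |
|---|---|---|
| Compare two stationary policies | coNP- and coSQRS-hard; in $\forall\mathbb R$ | $\forall\mathbb R$-complete |
| Check the regret of a stationary policy | coNP- and coSQRS-hard; in $\forall\mathbb R$ | $\forall\mathbb R$-complete |
| Minimize regret over stationary policies | NP-, coNP- and SQRS$_\pm$-hard; in $\exists\forall\mathbb R$ | $\exists\forall\mathbb R$-complete |
| Minimize regret over portfolios | same bounds | $\exists\forall\mathbb R$-complete |
| Minimize regret over all policies | not classified | co-r.e.-complete |

Our starting point is the treatment of *relative pessimism* (Cheng et al., 2022) in the ARMOR framework of Xie et al. (2022). Their fixed-point lemma puts the solution concepts of offline RL in one form,
$$\max_\pi\ \min_{M\in\mathcal M'}\ J_M(\pi)+\psi(M),$$
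where $\mathcal M'$ is a subset of the plausible models and $\psi$ is an offset. Worst-case return has $\psi=0$, relative pessimism has $\psi(M)=-J_M(\pi_{\rm ref})$, and regret has $\psi(M)=-J_M^\star$.

We show that the offset can do the work of the subset. With a suitable reference policy, the relative value becomes a nonnegative penalty on a box of models. The penalty vanishes only at models that encode solutions of a prescribed polynomial system. We call this construction CARVE. Every reference offset is also a regret offset in a slightly larger MDP, so the construction transfers to minimax regret.

Suilen and Pérez (2026) proved that the worst-case return under *non-rectangular* uncertainty is $\forall\mathbb R$-complete to check, $\exists\forall\mathbb R$-complete to optimize over stationary policies, and co-r.e.-complete to optimize over all policies. Coupling between states is essential to those results. We obtain the same three classes with no coupling, by changing the objective from return to regret.

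## 2 Preliminaries

**Interval MDPs.** An interval MDP has finitely many states, a finite action set at each state, an initial state, rational rewards $r(s,a)$, a rational discount factor $\gamma$, and a rational interval for each transition probability. Its *version space* $\mathcal M$ is the set of transition kernels that respect the intervals. This set is $(s,a)$-rectangular. A model $M\in\mathcal M$ is chosen once and is hidden from the learner, who observes states and actions. We write $J_M(\pi)$ for the expected discounted return and $J_M^\star=\max_\pi J_M(\pi)$.

Throughout, fix any rational $\gamma\in(0,1)$ and any rational interval $I=[p_-,p_+]\subseteq[0,1]$ of width $\delta=p_+-p_->0$. An *$I$-MDP* is an interval MDP with discount $\gamma$ in which each state-action pair is of one of two kinds. Either its transition law is known, or it has two successors and the first has any probability in $I$.

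All our lower bounds hold for $I$-MDPs. Rewards can be rescaled affinely into $[0,1]$. A common action set can be obtained by adding prohibitively costly actions with known transitions.

**Regret and relative pessimism.** Define
$$\mathrm{Reg}(\pi)=\max_{M\in\mathcal M}\big[J_M^\star-J_M(\pi)\big],\qquad \mathrm{Reg}(\pi;\pi_{\rm ref})=\max_{M\in\mathcal M}\big[J_M(\pi_{\rm ref})-J_M(\pi)\big].$$
Minimizing the second quantity is the relative pessimism step of ARMOR. Policies may randomize. Let $\Pi_S$ be the stationary policies and $\Pi_H$ the history-dependent ones. Both are compact products of simplices, and $J_M(\pi)$ is jointly continuous in $(M,\pi)$ as a uniform limit of polynomials. All optima over models and policies are therefore attained.

**The theory of the reals.** The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to the truth of real sentences with these quantifier prefixes. Numbers are encoded in binary.

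**Fact 1** (D'Costa et al., 2021; Schaefer and Štefankovič, 2024, Corollaries 1.2–1.3 and Section 2.3). *Let $\varphi$ range over rational polynomials of degree at most a suitable absolute constant. Deciding $\forall y\in[0,1]^m:\varphi(y)\ge0$ is $\forall\mathbb R$-complete. Deciding $\exists x\in[0,1]^n\,\forall y\in[0,1]^m:\varphi(x,y)\ge0$ is $\exists\forall\mathbb R$-complete.*

## 3 Constraining an Adversary through the Reference's Value (CARVE)

This section gives the construction and its consequences for stationary policies. The proofs are in Appendix A. We use the notation
$$\beta=\gamma^3,\qquad \sigma=\frac\beta2,\qquad z(p)=\frac{1-\sigma p}{1-\sigma p_+},\qquad \kappa=z(p_-)\in(1,2),\qquad \omega(z)=\frac{z-1}{\kappa-1}.$$
The affine map $z$ sends $I$ onto $[1,\kappa]$, and $z(0),z(1)\in[\frac12,2]$. Also $\omega(z(p))=(p_+-p)/\delta$.

It is convenient to separate the learner's actions from those of the reference.

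**Definition 2** (Coin network). A coin network has finitely many *nodes*, including a start node, and finitely many *coins*. Each coin $c$ has two outcome nodes $c^1,c^0$ and an unknown bias $p_c\in I$. Each node has one *reference move* and at least one *learner move*. A move has a rational reward and a rational distribution over *targets*, which are nodes or coins.

In each round a move is played and a target is drawn and observed. If the target is a node, play continues there. If it is a coin $c$, play continues at $c^1$ with probability $p_c$ and at $c^0$ otherwise. Rounds are discounted by $\beta$.

A *network policy* $\pi$ uses learner moves only. Let $\Delta_p(\pi)$ be its value minus the value of always playing the reference move. Its *gain* is $g(\pi)=\min_p\Delta_p(\pi)$.

**Lemma 3** (Every reference is a regret benchmark). *From a coin network one can compute in polynomial time an $I$-MDP and a rational $t$ such that:*

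1. *Each network policy $\pi$ is a policy of the MDP, and $\mathrm{Reg}(\pi)=t-g(\pi)$. This identification preserves stationarity and determinism.*
2. *For each policy $\pi$ of the MDP there is a network policy $\tilde\pi$, stationary if $\pi$ is, with $\mathrm{Reg}(\tilde\pi)\le\mathrm{Reg}(\pi)$.*

*The same holds for $\mathrm{Reg}(\cdot\,;\pi_{\rm ref})$, with another $I$-MDP, another $t$, and a deterministic stationary $\pi_{\rm ref}$.*

Part 1 is a form of the Lift transformation of Engelen et al. (2026). Part 2 is an exact counterpart of their Restrict transformation, which allows an additive error. We need exactness because our instances have no gap.

The main obstacle is that an uncertain probability occurs at only one place in a rectangular MDP, whereas a variable occurs many times in a polynomial. Engelen et al. enforce consistency among *Boolean* copies. They also observe that a policy that revisits an uncertain transition has a value that is rational in its bias. Algorithm 1 uses such loops to copy *real* numbers exactly.

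> **Algorithm 1: CARVE**
>
> **Input:** Rational polynomials $\varphi_1,\dots,\varphi_J$ of bounded degree on $[0,1]^n$. A rational $C\ge1$. A function $E(w',w)$ with rational coefficients that is affine in each of $w',w\in\mathbb R^n$.
>
> 1. Rewrite the equations $\varphi_j=0$ as affine equations $h_1=\dots=h_m=0$ in $N\ge n$ variables and their reciprocals (Lemma 12).
> 2. For each $k\le N$, create *left* coins $a_k,\bar a_k$ and *right* coins $b_k,\bar b_k$. The name of a coin also denotes its value $z(p)\in[1,\kappa]$. Put $u=(a,\bar a)$, $v=(b,\bar b)$, $w'=(\omega(a_k))_{k\le n}$ and $w=(\omega(b_k))_{k\le n}$.
> 3. For a large enough rational $K$, define
> $$G_k=\frac{a_k\bar b_k}{\kappa}+\frac{\bar a_kb_k}{\kappa}+\frac{\kappa}{a_k\bar a_k}+\frac{\kappa}{b_k\bar b_k}-4,\qquad \Psi=K\sum_kG_k+2C\sum_jh_j(u)h_j(v).$$
> 4. Output a network in which the reference earns $-K\kappa\sum_k\big(\frac1{a_k\bar a_k}+\frac1{b_k\bar b_k}\big)$ and the learner earns the polynomial terms of $\Psi+E(w',w)$ (Lemmas 10 and 13).

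The four fractions in $G_k$ have product one. Hence $G_k\ge0$, with equality exactly when $a_k=b_k$ and $\bar a_k=\bar b_k=\kappa/b_k$. The learner and the reference pair the four coins in different ways. This places a number and its reciprocal on both sides, so that $h_j(u)h_j(v)$ behaves like a square.

**Proposition 4** (Carving). *Algorithm 1 runs in polynomial time. Its network has a single policy, with $\Delta_p=\Psi(p)+E(w',w)$. Moreover:*

1. *For every $p$, $\ \Psi(p)\ge C\big(\|w-w'\|_\infty^2+\sum_j\varphi_j(w)^2\big)$.*
2. *For every common zero $w^\circ\in[0,1]^n$ of the $\varphi_j$, some $p$ has $\Psi(p)=0$, $w=w'=w^\circ$, and $\bar b_k=\kappa/b_k$ for all $k$.*

We call a model as in part 2 an *exact model* for $w^\circ$. The classification for stationary policies follows.

**Theorem 5** (Certification). *Given an interval MDP, a rational stationary policy $\pi$ and a rational $t$, deciding $\mathrm{Reg}(\pi)\le t$ is $\forall\mathbb R$-complete. So is deciding $\mathrm{Reg}(\pi;\pi_{\rm ref})\le t$ for a given rational stationary $\pi_{\rm ref}$. Hardness holds for $I$-MDPs and deterministic policies.*

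The loops are needed unless $\forall\mathbb R=\mathrm{coNP}$. Engelen et al. show that policy comparison is in coNP when no shared uncertain transition lies on a cycle.

**Theorem 6** (Synthesis). *Given an interval MDP and a rational $t$, deciding $\min_{\pi\in\Pi_S}\mathrm{Reg}(\pi)\le t$ is $\exists\forall\mathbb R$-complete. So is deciding $\min_{\pi\in\Pi_S}\mathrm{Reg}(\pi;\pi_{\rm ref})\le t$ for a given rational stationary $\pi_{\rm ref}$. Hardness holds for $I$-MDPs.*

Engelen et al. also study *portfolios* of at most $k$ stationary policies, with $k$ in unary, where the best member is used in each model. Their Theorem 5 places regret minimization over portfolios in $\exists\forall\mathbb R$ for every rational polytope of models. Taking $k=1$ in Theorem 6 gives the matching lower bound.

**Corollary 7.** *Single-policy and portfolio regret minimization are both $\exists\forall\mathbb R$-complete under $(s,a)$-rectangular, $s$-rectangular and general polytopic uncertainty.*

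## 4 Policies with Memory

### 4.1 Does memory make the problem easier?

The hardness in Theorem 6 uses the nonconvexity of optimizing over stationary policies. Over $\Pi_H$ the attainable functions $M\mapsto J_M(\pi)$ form a convex set, so one might hope for a simpler problem. However, a policy with memory can learn about the model as it acts, and this makes the problem undecidable.

**Theorem 8** (Undecidability). *Given an interval MDP and a rational $t$, deciding $\min_{\pi\in\Pi_H}\mathrm{Reg}(\pi)\le t$ is co-r.e.-complete. The same holds for $\mathrm{Reg}(\cdot\,;\pi_{\rm ref})$ with a given deterministic stationary $\pi_{\rm ref}$. Hardness holds for $I$-MDPs.*

In the proof, the learner watches some coins and bets on one that it has not seen. Its expected bet is an analytic function of the biases it watches. CARVE forces this function to satisfy linear functional equations. These are solvable exactly when a given counter machine never halts.

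### 4.2 Can an optimal policy at least be recognized?

A more modest goal is to take a simple policy and check whether anything has lower regret.

**Theorem 9** (Optimality is undecidable). *Given an $I$-MDP, a deterministic stationary policy $\pi_0$ and its rational regret $t=\mathrm{Reg}(\pi_0)$, it is undecidable whether some $\pi\in\Pi_H$ has $\mathrm{Reg}(\pi)<t$. The same holds for $\mathrm{Reg}(\cdot\,;\pi_{\rm ref})$.*

**The role of fixed points.** Xie et al. (2022) call a policy a fixed point of relative pessimism when no other policy is strictly better in every plausible model. In our instance, $\pi_0$ minimizes regret over the whole box exactly when it is a fixed point over the carved subset $\{\Psi=0\}$. That subset encodes the transition relation of a Turing machine. An improvement on $\pi_0$ amounts to a ranking function, which proves that the machine halts from every configuration.

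**What the theorems do not say.** All results concern exact thresholds. The optimal regret can still be computed to any prescribed accuracy (Appendix B.2). For $\mathrm{Reg}(\cdot\,;\pi_{\rm ref})$ the threshold is part of the input, and we do not classify the special case $t=0$.

# Appendix

## A Proofs for Section 3

### A.1 Technical Tools

We specify networks through *circuits*, which allow unnormalized weights. Each vertex $c$ of a circuit is a coin or a *switch*. It has outcomes $o\in\{0,1\}$, where $P_c(1)=p_c$ for a coin and $P_c(1)=\theta_c\in[0,1]$ for a switch. A vertex also has:

- a level $\ell(c)\in\{1,2,3,4\}$;
- rational rewards $r_{c,o}$;
- rational weights $W_{c,o}(d)\ge0$ on vertices $d$ of strictly higher level;
- a loop flag $e_c\in\{0,1\}$, which is zero for switches.

Its value is
$$U_c=\frac1{1-e_c\sigma P_c(1)}\sum_oP_c(o)\Big[r_{c,o}+\sum_dW_{c,o}(d)\,U_d\Big].$$
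The *output* of the circuit is $r_0+\sum_cW_0(c)U_c$, for a rational constant $r_0$ and rational *entry weights* $W_0(c)\ge0$. Unspecified rewards, weights and flags are zero.

**Lemma 10** (Circuits are networks). *Take a learner circuit and a switch-free reference circuit, which may share coins. One can compute in polynomial time a network whose stationary policies are the settings $\theta$ of the switches, with $\Delta_p(\theta)$ equal to the learner output minus the reference output.*

*Proof.* Choose a rational $\Gamma\ge1$ that is at least $2/\beta$ times each of the sums $\sum_dW_{c,o}(d)$ and $\sum_cW_0(c)$ in both circuits. The nodes are a start node, a zero-reward absorbing sink, the outcome nodes of the coins, and one node for each switch.

In each circuit, associate with $(c,o)$ the following move. Its reward is $\Gamma^{\ell(c)}r_{c,o}$. It targets each $d$ with probability
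$$W_{c,o}(d)\,\Gamma^{\ell(c)-\ell(d)}/\beta,$$
and these probabilities sum to at most $\frac12$. If $e_c=o=1$, it also targets $c$ itself with probability $\frac12$. The remaining mass goes to the sink. The start move is defined in the same way from $r_0$ and $W_0$, with level $0$.

For a coin, place the move $(c,o)$ at node $c^o$. For a switch, place both moves at its node. The learner circuit supplies learner moves and the reference circuit supplies reference moves. If a node still lacks a move of either kind, add one that goes to the sink with reward zero.

Assign to target $c$ the expected value $\Gamma^{\ell(c)}U_c$ at the next round. By the definition of $U_c$ and $\sigma=\beta/2$, these values solve the Bellman evaluation equations. The solution is unique, so the value at the start is the output. ∎

**Lemma 11** (Quantitative AM–GM). *If $t_1,\dots,t_k\in[\frac12,2]$ have product one, then $\sum_it_i-k\ge\frac14\sum_i(\ln t_i)^2$.*

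*Proof.* The left side equals $\sum_i(t_i-1-\ln t_i)$. Taylor's theorem gives $e^x-1-x\ge x^2/4$ for $|x|\le\ln2$. ∎

The next lemma replaces multiplication by inversion, an idea of Abrahamsen et al. (2018). We need a version with an error bound on the possibly short interval $[1,\kappa]$. For $z\in[1,\kappa]^N$, write $\hat z=(z_1,\dots,z_N,\kappa/z_1,\dots,\kappa/z_N)$.

**Lemma 12** (Affine equations in reciprocals). *From $\varphi_1,\dots,\varphi_J$ one can compute in polynomial time $N\ge n$ and rational affine functions $h_1,\dots,h_m$ on $\mathbb R^{2N}$ with the following properties, where $w=(\omega(z_k))_{k\le n}$.*

1. *For every $z\in[1,\kappa]^N$, $\ \sum_jh_j(\hat z)^2\ge\sum_j\varphi_j(w)^2$.*
2. *Every common zero $w\in[0,1]^n$ of the $\varphi_j$ arises from some $z\in[1,\kappa]^N$ with all $h_j(\hat z)=0$.*

*Proof.* We build a program with inputs $z_k=1+(\kappa-1)w_k$ for $k\le n$. For $k>n$ it sets $z_k=f_k(\hat z)$, where $f_k$ is affine and involves only $z_j$ and $\kappa/z_j$ with $j<k$. Call a function of $w$ *available* if it equals an affine function of $\hat z$ on every run. Each $w_k$ is available.

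Let $x$ be available with values in $[0,1]$, and put $\eta=(\kappa-1)/5$. Append the three variables
$$z'=1+\eta x,\qquad z''=1+2\eta x,\qquad z'''=\frac{2\kappa}{z''}-\frac{\kappa}{z'}=\frac{\kappa}{z'z''}.$$
All three lie in $[1,\kappa]$, because $1\le z'z''\le1+5\eta=\kappa$. Now $x^2=(\kappa/z'''-3z'+2)/(2\eta^2)$ is available. The identity $xy=2(\frac{x+y}2)^2-\frac{x^2}2-\frac{y^2}2$ then makes all required monomials available. So, after polynomially many steps, there are affine functions $m_j$ with $\varphi_j(w)=m_j(\hat z)$ on every run.

Now let $z\in[1,\kappa]^N$ be arbitrary, and let $z^*$ be the run with the same inputs. Let $\epsilon$ be the largest of the residuals $|z_k-f_k(\hat z)|$, $k>n$, or zero if there are none. Let $D\ge1$ bound the $\ell_1$ norms of the linear parts of all $f_k$ and $m_j$. Since $\kappa/z$ is 2-Lipschitz on $[1,\kappa]$,
$$|z_k-z_k^*|\le\epsilon+2D\max_{j<k}|z_j-z_j^*|.$$
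By induction, $\|z-z^*\|_\infty\le(3D)^N\epsilon$. Hence $|\varphi_j(w)|\le|m_j(\hat z)|+(3D)^{N+1}\epsilon$.

Take as the $h$'s the functions $2m_j$ and $2J(3D)^{N+1}(z_k-f_k)$ for $k>n$. Squaring and summing the last inequality gives part 1. The run on $w$ gives part 2. ∎

### A.2 Guarantees about the Penalty

**Lemma 13** (Circuits for CARVE). *For every $K$ above a polynomial-time computable bound, there are switch-free circuits whose outputs differ by $\Psi+E$. The learner circuit has no loops and has the following form.*

- *Left coins have level 1 and entry weight 1.*
- *Right coins have level 4, entry weight 0 and value $U_j=v_j$.*
- *Every weight from a left coin to a right coin is at least $W_*=1/(\kappa-1)$.*

*Proof.* For the reference, let $(c,d)$ range over the pairs $(a_k,\bar a_k)$ and $(b_k,\bar b_k)$. Give $d$ level 2, a loop, and reward $-1$ for both outcomes. Give $c$ level 1, a loop, and weight 1 on $d$ for both outcomes. Then
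$$U_c=-\frac1{(1-\sigma p_c)(1-\sigma p_d)}.$$
Entry weight $K\kappa(1-\sigma p_+)^2$ on $c$ contributes $-K\kappa/(z(p_c)z(p_d))$, as required.

The learner must output the remaining terms of $\Psi+E$. They have the form
$$\frac K\kappa\sum_ju_{i(j)}v_j+c_0+\sum_ic_iu_i+\sum_jd_jv_j+\sum_{i,j}Q_{ij}u_iv_j.$$
Here $i(j)$ is the left coin that multiplies right coin $j$ in its $G_k$. The coefficients $c_i,d_j,Q_{ij}$ of the nonconstant terms do not depend on $K$. Define affine functions
$$W_{ij}(x)=\begin{cases}Q_{ij}x+2|Q_{ij}|+W_*,&i\ne i(j),\\[2pt] (K/\kappa+Q_{ij})x+d_j-\sum_{i'\ne i}\big(2|Q_{i'j}|+W_*\big),&i=i(j).\end{cases}$$
All of them are at least $W_*$ on $[\frac12,2]$ once
$$K/4\ge\max_j\Big[|d_j|+\sum_i\big(2|Q_{ij}|+W_*\big)\Big].$$
The required output equals $c_0+\sum_i\big[c_iu_i+\sum_jW_{ij}(u_i)v_j\big]$.

Give each right coin the rewards $z(o)$. Give left coin $i$ the rewards $c_iz(o)$ and the weights $W_{ij}(z(o))$. Since $z$ is affine, $z(o)$ has mean $z(p)$. So $U_j=v_j$ and $U_i=c_iu_i+\sum_jW_{ij}(u_i)v_j$. Take $r_0=c_0$. ∎

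**Proof of Proposition 4.** The network comes from Lemmas 10 and 13.

For part 1, put $G=\sum_kG_k$. Fix $k$, and let $t_1,\dots,t_4\in[1/\kappa,\kappa]$ be the four fractions in $G_k$, in order. Lemma 11 gives $|\ln t_i|\le2\sqrt G$. We have
$$a_k=\frac{b_k}{t_2t_3},\qquad \bar a_k=t_2\,\frac{\kappa}{b_k},\qquad \bar b_k=\frac1{t_4}\,\frac\kappa{b_k}.$$
Two numbers in $[1,2]$ differ by at most twice the difference of their logarithms. So, taking $z=b$,
$$\|u-\hat z\|_\infty\le8\sqrt G,\qquad \|v-\hat z\|_\infty\le8\sqrt G,\qquad \|w-w'\|_\infty^2\le\frac{64\,G}{(\kappa-1)^2}.$$

Let $D'$ bound the $\ell_1$ norms of the linear parts of the $h_j$, and put $\epsilon=8D'\sqrt G$. Then
$$h_j(u)h_j(v)\ge h_j(\hat z)^2-2\epsilon|h_j(\hat z)|-\epsilon^2\ge\tfrac12h_j(\hat z)^2-3\epsilon^2 .$$
By Lemma 12,
$$\Psi\ge\big(K-384\,CmD'^2\big)G+C\sum_j\varphi_j(w)^2.$$
Part 1 follows if $K$ meets the bound of Lemma 13 and $K\ge384\,CmD'^2+64C/(\kappa-1)^2$. Such a $K$ has polynomially many bits.

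For part 2, take $z$ from Lemma 12(2) and choose the biases so that $u=v=\hat z$. ∎

### A.3 From a Reference Policy to Regret

**Proof of Lemma 3.** Let $R>0$ bound the absolute rewards of the network. Put
$$H=\frac1{1-\beta},\qquad B=2RH,\qquad L=\frac{2(B+2R)H}{\delta},\qquad t=BH.$$

*Construction.* Each round becomes three steps of the MDP. At node $x$, a learner move pays its reward and leads to an intermediate state. The second step draws the target, which is represented by a state of its own. The third step goes to the target node or tosses the target coin. Only nodes have more than one action.

The reference move at $x$ is represented by two actions, $j=1,2$. Each pays the reward of that move plus $B$. Action $j$ tosses a private coin of bias $q_{x,j}\in I$ to choose between two intermediate states. These pay $L(1-p_+)/\gamma$ for heads and $-Lp_+/\gamma$ for tails. Both then draw the target of the reference move. The expected reward of the round is therefore the network reward plus
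$$B-L(p_+-q_{x,j}),$$
and the law of the next node does not depend on $j$ or $q$. The result is an $I$-MDP with models $(p,q)$.

*Part 1.* Let $V_p$ be the value of the reference in the network. First suppose $\max_jq_{x,j}=p_+$ at every node. The policy that always plays a maximizing reference action has value between $(B-R)H$ and $(B+R)H$ at every node. Deviating once to a learner move yields at most
$$R+\beta(B+R)H=(B-R)H.$$
The other reference action is no better. So this policy is optimal, and $J^\star_{p,q}=V_p+BH$.

Lowering $q$ can only lower the optimal value. The value of a network policy does not depend on $q$. Hence $\mathrm{Reg}(\pi)=BH-g(\pi)$.

*Part 2.* Obtain $\tilde\pi$ from $\pi$ by moving, at every history, the probability of the reference actions to a fixed learner move of the current node. This preserves stationarity.

Fix $p$. Draw $q$ by letting $(q_{x,1},q_{x,2})$ be $(p_+,p_-)$ or $(p_-,p_+)$ with equal probability, independently for each $x$. Couple $\pi$ and $\tilde\pi$ until the first round in which $\pi$ chooses a reference action. No private coin has been tossed by then, so the history and this choice are independent of $q$.

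From that round on, the conditional expected return of $\pi$ is at most $(B+R)H-L\delta/2=-RH$. That of $\tilde\pi$ is at least $-RH$. Thus $\mathbb E_qJ_{p,q}(\pi)\le J_p(\tilde\pi)$. Every sampled $q$ has $J^\star_{p,q}=V_p+BH$, so
$$\mathrm{Reg}(\pi)\ge V_p+BH-J_p(\tilde\pi).$$
Maximizing over $p$ proves part 2.

*A fixed reference.* Implement the reference move like a learner move, with its reward lowered by $B$. Let $\pi_{\rm ref}$ always play it. Network policies then satisfy $\mathrm{Reg}(\pi;\pi_{\rm ref})=-BH-g(\pi)$. The same coupling gives part 2, since the return from the first reference action on is at most $RH-B=-RH$. ∎

### A.4 Proof of Main Theorems

**Proof of Theorems 5 and 6.**

*Membership.* For stationary $\pi$, the statement $\mathrm{Reg}(\pi)\le t$ is a universal sentence. It says that if $M\in\mathcal M$, $V$ solves the evaluation equations of $\pi$ in $M$, and $V^\star$ solves the optimality equations of $M$, then $V^\star-V\le t$ at the initial state. For a fixed reference, use its evaluation equations for $V^\star$. Quantifying $\pi$ existentially gives membership in $\exists\forall\mathbb R$.

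*Hardness.* Let $\varphi(x,y)$ be as in Fact 1, with $x\in[0,1]^n$, and put $\nu(x)=\min_y\varphi(x,y)$. We construct a network with $3n$ switches such that
$$\max_\theta g(\theta)\ge0\quad\Longleftrightarrow\quad\max_x\nu(x)\ge0.\tag{1}$$
By Lemma 3, this proves Theorem 6. When $n=0$ the network has a single policy, which is deterministic, so it also proves Theorem 5.

*Step 1: the objective.* Let $\Phi\ge1$ be a rational bound on $|\varphi|$ over the cube, and let $L\ge1$ be a rational Lipschitz constant in the Euclidean norm. Both can be read off the coefficients. Run CARVE on variables $w=(\tilde x,y,s)$ with the single polynomial
$$\tilde\varphi(w)=\varphi(\tilde x,y)+\Phi s,$$
with $C=1$ and $E=-ss'/4$. Here $s'$ is the copy of $s$ in $w'$. Note that $\tilde x_i=\omega(b_i)$.

For each $i\le n$, add switches $X_i,Y_i,X_i'$. The name of a switch also denotes the number $1+(\kappa-1)\theta=\mathbb E[\kappa^o]\in[1,\kappa]$. Add two new coins as well. Write $\mu_i\in I$ for the bias of the first, and $\lambda_i=(2p-p_+-p_-)/\delta\in[-1,1]$ for the rescaled bias of the second. Define
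$$T_i=\frac{X_i\bar b_i}{\kappa}+\frac{Y_ib_i}{\kappa}+\frac{\kappa}{b_i\bar b_i}-3,\qquad S_i=\lambda_i\big[\mu_i(Y_iX_i'-\kappa)+X_i'-X_i\big].$$
With $K'=16L^2/(\kappa-1)^2$ and $\Lambda=5K'/\delta$, the objective is
$$\Delta_p(\theta)=\Psi-\frac{ss'}4+K'\sum_iT_i+\Lambda\sum_iS_i.\tag{2}$$

*Step 2: the network.* Extend the learner circuit of Lemma 13 by the following vertices, omitting the index $i$.

| Vertex | Level | Value | Entry weight |
|---|---|---|---|
| $\lambda$ | 4 | $\lambda$ | 0 |
| $X'$ | 3 | $X'U_\lambda$ | $\Lambda$ |
| $\mu$ | 2 | $\mu\,U_{X'}$ | 0 |
| $Y$ | 1 | $Y\,(K'b/\kappa+\Lambda U_\mu)$ | 1 |
| $X$ | 1 | $XK'\bar b/\kappa+\Lambda(\kappa-X)U_\lambda$ | 1 |

The first row uses only rewards. The other rows use nonnegative multiples of $o$, $\kappa^o$ and $\kappa-\kappa^o$ as weights. Subtract $3nK'$ from $r_0$.

In the reference circuit, raise the entry weight of the pair $(b_i,\bar b_i)$ so as to add $-K'\kappa/(b_i\bar b_i)$. Also add $\Lambda\kappa(\mu_i+1)\lambda_i$, using the values $U_\lambda=\lambda$ and $U_\mu=\mu U_\lambda$ with entry weights $\Lambda\kappa$. The two outputs now differ by (2), and Lemma 10 gives the network.

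*Step 3: consistent policies suffice.* Call $\theta$ *consistent* if $X_i=X_i'=\kappa/Y_i$ for all $i$. Given any $\theta$, let $\theta^\circ$ be the consistent policy with the same $Y_i$.

The coins $\lambda_i,\mu_i$ occur only in $S_i$. Its minimum over them is $-m_i$, where
$$m_i=\max_{\mu\in\{p_-,p_+\}}\big|\mu(Y_iX_i'-\kappa)+X_i'-X_i\big|.$$
Comparing the two values of $\mu$ gives $|Y_iX_i'-\kappa|\le2m_i/\delta$, and then $|X_i'-X_i|\le3m_i/\delta$. Hence $|X_i-\kappa/Y_i|\le5m_i/\delta$.

Since $\bar b_i\le\kappa$, passing to $\theta^\circ$ changes $T_i$ by at most $5m_i/\delta$. It also makes $S_i$ vanish. Therefore
$$g(\theta)\le g(\theta^\circ)+\sum_i(5K'/\delta-\Lambda)\,m_i=g(\theta^\circ).$$

*Step 4: the gain of a consistent policy.* Consistent policies correspond bijectively to points $x=(\omega(X_i))_i\in[0,1]^n$. For such a policy the three fractions in $T_i$ lie in $[1/\kappa,\kappa]$ and have product one. By Lemma 11,
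$$T_i\ge\tfrac14\ln^2(b_i/X_i)\ge\tfrac1{16}(b_i-X_i)^2,\qquad\text{so}\qquad K'\sum_iT_i\ge L^2\|\tilde x-x\|_2^2 .$$

Suppose $\nu(x)\ge0$. In every model,
$$0\le s\le\varphi(x,y)+\Phi s\le\tilde\varphi(w)+L\|\tilde x-x\|_2.$$
Thus $\tilde\varphi(w)^2+L^2\|\tilde x-x\|_2^2\ge s^2/2$. Proposition 4 and the inequality $ss'\le\frac32s^2+\frac12(s-s')^2$ now give
$$\Delta_p(\theta)\ge(s-s')^2+\frac{s^2}2-\frac{ss'}4\ge0.$$

Suppose instead that $\nu(x)<0$. Choose a minimizing $y$ and set $s=-\nu(x)/\Phi\in(0,1]$. Then $\tilde\varphi(x,y,s)=0$. In an exact model for this point, $\Psi=0$, $b_i=X_i$ and $\bar b_i=\kappa/X_i$. So every $T_i$ vanishes, and $\Delta_p(\theta)=-s^2/4<0$.

Together with Step 3, this proves (1). ∎

## B Proofs for Section 4

### B.1 Networks with Bets

All norms and distances in this appendix are $\ell_\infty$. Put $\rho=\sigma\delta/4$.

For $\xi\in[0,1]^4$, consider independent tosses $(i_1,o_1),(i_2,o_2),\dots$. Each index $i_n$ is uniform on $\{1,2,3,4\}$. Given $i_n=i$, the outcome is $o_n=1$ with probability $p_+-\delta\,\xi(i)$. Call a function $A$ *playable* if
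$$A(\xi)=4(1-\sigma)\sum_{n\ge1}\sigma^{n-1}\,\mathbb E_\xi\big[\alpha(i_1,o_1,\dots,i_n,o_n)\big]\tag{3}$$
for some map $\alpha$ from finite toss sequences to $[-1,1]$.

**Lemma 14** (Playable functions).

1. *A playable function is bounded by 4 and 16-Lipschitz on $[0,1]^4$. It extends holomorphically to a complex neighborhood of this cube.*
2. *Every power series $\sum_{k\in\mathbb N^4}c_k\xi^k$ with $|c_k|\le\rho^{|k|}/2$ is playable, where $|k|=k_1+\dots+k_4$.*

*Proof.* The bound 4 is immediate. The laws of $n$ tosses under $\xi$ and $\tilde\xi$ are within total variation distance $n\|\xi-\tilde\xi\|$. So the Lipschitz constant is at most $8(1-\sigma)\sum_nn\sigma^{n-1}=8/(1-\sigma)\le16$.

If each complex coordinate of $\xi$ is within $\frac12$ of $[0,1]$, then each bias satisfies $|p|+|1-p|\le2$. The $n$th term of (3) is then a polynomial bounded by $4\sigma^{n-1}2^n=8\beta^{n-1}$. The series converges uniformly there, which proves part 1.

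For part 2, associate with $k$ the index sequence consisting of $k_1$ ones, $k_2$ twos, $k_3$ threes, $k_4$ fours, and a final one. Distinct $k$ give distinct sequences. On toss sequences with these indices, set
$$\alpha=\frac{c_k}{(1-\sigma)(\sigma/4)^{|k|}}\prod_{n=1}^{|k|}\frac{p_+-o_n}{\delta},$$
and set $\alpha=0$ on all others. The coefficient bound gives $|\alpha|\le1$. The index sequence has probability $4^{-|k|-1}$, and the product has conditional mean $\xi^k$. So its contribution to (3) is $c_k\xi^k$. ∎

**Lemma 15** (Betting on a carved set). *Let $Z\subseteq[0,1]^d$ be a nonempty finite union of images of unit cubes under rational polynomial maps. Suppose the coordinates of $w\in[0,1]^d$ include disjoint blocks $\xi_1,\dots,\xi_m\in[0,1]^4$ and a further coordinate $s$. Let $C$ and $E$ be as in Algorithm 1. One can compute a network, and affine maps $p\mapsto w,w'\in[0,1]^d$, such that*
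$$\Delta_p(\pi)=\Psi(p)+E(w',w)+\big(s-\tfrac12\big)\sum_{\ell=1}^mA_\ell^\pi(\xi_\ell'),$$
*where primes denote coordinates of $w'$. Moreover:*

1. *$\Psi$ is continuous, and $\Psi\ge C\big(\|w-w'\|^2+\mathrm{dist}(w,Z)^2\big)$.*
2. *Each $w^\circ\in Z$ has an exact model, with $\Psi=0$ and $w=w'=w^\circ$.*
3. *As $\pi$ ranges over network policies, $(A_1^\pi,\dots,A_m^\pi)$ ranges over exactly the tuples of playable functions. The zero tuple is obtained by a deterministic stationary policy.*

*Proof.* Write $Z=\bigcup_{j\le k}P_j([0,1]^r)$. Introduce auxiliary variables $\zeta\in[0,1]^r$ and $e\in[0,1]^k$. Take as the $\varphi$'s the polynomial $1-\sum_je_j$ and all coordinates of $e_j\,(w-P_j(\zeta))$.

Every point of $Z$ extends to a common zero. We also have
$$\mathrm{dist}(w,Z)^2\le4k^2\sum\varphi^2.$$
Indeed, this is trivial if $\sum\varphi^2\ge\frac14$, and otherwise some $e_j$ is at least $1/(2k)$. Run CARVE with constant $4k^2C$. Proposition 4 gives parts 1 and 2.

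Let $V_\ell$ be the four left coins $a_i$ that encode $\xi_\ell'$. Their biases are $p_+-\delta\,\xi'_\ell(i)$. Modify the learner moves in the network of Lemmas 10 and 13 as follows, with $\Gamma$ large enough for the modified weights.

- Multiply the start probability of each coin in $V_\ell$ by $1-\sigma$, sending the freed mass to the sink.
- At each outcome node of a coin in $V_\ell$, offer three moves, the *bets* $\alpha\in\{-1,0,1\}$. In circuit units, bet $\alpha$ adds $\alpha/(\kappa-1)$ to the weight on the right coin $b$ that encodes $s$. It subtracts $\alpha(\kappa+1)/(2(\kappa-1))$ from the reward. Weights stay nonnegative by Lemma 13.
- Each of these moves also targets a uniformly random coin of $V_\ell$ with probability $\frac12$. This mass is taken from the sink.

In circuit units, a bet adds $\alpha\big(b-\frac{\kappa+1}2\big)/(\kappa-1)=\alpha(s-\frac12)$.

A trajectory can enter $V_\ell$ only from the start node, and it never returns after leaving. It makes an $n$th toss in $V_\ell$ with probability $\frac{4(1-\sigma)}{\beta\Gamma}2^{-(n-1)}$, whatever the bets and outcomes. The corresponding outcome node is occupied in round $n$. Conditional on this event, the first $n$ tosses have the law in (3) with $\xi=\xi'_\ell$.

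Let $\alpha_n$ be the $n$th bet, and let $U_i$ be the unmodified circuit values. The trajectories through $V_\ell$ contribute
$$4(1-\sigma)\sum_{n\ge1}\sigma^{n-1}\Big[\tfrac14\sum_{i\in V_\ell}U_i+\big(s-\tfrac12\big)\mathbb E\,\alpha_n\Big]=\sum_{i\in V_\ell}U_i+\big(s-\tfrac12\big)A_\ell^\pi(\xi'_\ell).$$
The first term is their contribution in the unmodified network, which proves the formula for $\Delta_p$.

Before its $n$th bet, the learner has seen no tosses other than these $n$. So the conditional mean of the bet given the tosses depends on $\pi$ and not on $p$, and $A^\pi_\ell$ is playable. Conversely, any map $\alpha$ can be implemented by randomizing, separately for each $\ell$. Always betting zero gives the zero tuple. ∎

### B.2 Proof of Theorem 8

*Membership.* Truncating returns at horizon $T$ changes either regret by at most $2\gamma^T\max|r|/(1-\gamma)$. The truncated optimum is definable in the first-order theory of the reals, which is decidable. So the true optimum can be approximated to any accuracy, and the instances where it exceeds $t$ are recursively enumerable.

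*Hardness.* A two-counter machine has finitely many states, including an initial state $q_0$ and a halting state $q_h$. Every non-halting state $q$ has one of two instructions. An *increment* raises a counter and goes to $q'$. A *test* goes to $q''$ if a counter is zero, and otherwise lowers it and goes to $q'$. Whether the machine runs forever from $(q_0,0,0)$ is co-r.e.-complete (Minsky, 1967).

We express this property by linear equations for a power series. Undecidability of such equations goes back, in the differential setting, to Denef and Lipshitz (1984).

*Step 1: the equations.* Identify the $Q$ states with distinct rationals in $[0,1]$. Let $\mathcal L_q$ be the Lagrange polynomials for these points, and let $L_0\ge1$ be the sum of the absolute values of all their coefficients. Put $\varepsilon=\rho^Q/(2L_0)$.

For a function $F$ on $[0,1]^4$, write $F_q(x,y,u)=F(q,x,y,u)$. Impose the following for all $x,y,u\in[0,1]$:
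$$\begin{aligned}
F_q(x,y,u/2)+F_q(x,y,u/2)-F_q(x,y,u)&=0&&\text{for every state }q,\\
F_q(x,y,\rho xu)+F_{q'}(0,y,u)-F_{q'}(x,y,u)&=0&&\text{if }q\text{ increments counter 1},\\
F_{q'}(x,y,\rho xu)+F_{q''}(0,y,u)-F_q(x,y,u)&=0&&\text{if }q\text{ tests counter 1},\\
F_{q_h}(x,y,u)=0,\qquad F_{q_0}(0,0,u)&=\varepsilon u.
\end{aligned}\tag{4}$$
For counter 2, include the same equations with $\rho yu$ in place of $\rho xu$ and $(x,0,u)$ in place of $(0,y,u)$.

Suppose $F$ is analytic near $[0,1]^4$ and solves (4). The first equation removes every Taylor term of $F_q$ at the origin whose degree in $u$ is not one. So near the origin,
$$F_q(x,y,u)=\varepsilon u\sum_{i,j\ge0}n_{q,i,j}\,(\rho x)^i(\rho y)^j$$
for some real numbers $n_{q,i,j}$.

The increment equation says $n_{q,i,j}=n_{q',i+1,j}$. The test equation says $n_{q,0,j}=n_{q'',0,j}$ and $n_{q,i+1,j}=n_{q',i,j}$. Thus $n$ is constant along runs of the machine. The last two equations say $n_{q_h,i,j}=0$ and $n_{q_0,0,0}=1$. Hence the machine does not halt.

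Conversely, suppose it does not halt. Let $n_{q,i,j}\in\{0,1\}$ indicate that the run from $(q,i,j)$ is infinite, and define
$$F(c,x,y,u)=\varepsilon u\sum_q\mathcal L_q(c)\sum_{i,j}n_{q,i,j}\,(\rho x)^i(\rho y)^j .$$
This solves (4), by the same coefficient identities. Its monomials are $c^dx^iy^ju$ with $d<Q$, and their coefficients have absolute value at most
$$\varepsilon L_0\rho^{i+j}\le\rho^{d+i+j+1}/2.$$
By Lemma 14, both $F$ and $-F$ are playable. Also $F(\mathbf 0)=0$.

*Step 2: a single identity.* Each equation in (4) has the form $F(\xi_1)+F(\xi_2)-F(\xi_3)=\tau$. For the last two, use the same argument three times. In each case $(\xi_1,\xi_2,\xi_3,\tau)\in[0,1]^{13}$ is a polynomial function of $(x,y,u)$.

Let $Z_0$ consist of all these points, together with $(\xi,\mathbf 0,\xi,0)$ and $(\mathbf 0,\xi,\xi,0)$ for all $\xi\in[0,1]^4$. We claim that the machine runs forever exactly when some playable functions satisfy
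$$A_1(\xi_1)+A_2(\xi_2)+A_3(\xi_3)=\tau\quad\text{on }Z_0.\tag{5}$$

If it runs forever, take $(F,F,-F)$ from Step 1. Conversely, assume (5) and put $F=A_3(\mathbf 0)-A_3$. The two added families give
$$\sum_\ell A_\ell(\mathbf 0)=0,\qquad A_1=F+A_1(\mathbf 0),\qquad A_2=F+A_2(\mathbf 0).$$
So the left side of (5) equals $F(\xi_1)+F(\xi_2)-F(\xi_3)$. By Lemma 14, $F$ is an analytic solution of (4), and Step 1 applies.

*Step 3: enforcing the identity.* Apply Lemma 15 with $w=(\xi_1,\xi_2,\xi_3,\tau,s)$ and
$$Z=Z_0\times[0,1],\qquad C=1250,\qquad E=\big(s-\tfrac12\big)\big(s'-\tfrac12-\tau'\big).$$
Writing $D=\sum_\ell A^\pi_\ell(\xi_\ell')-\tau'+s'-s$, we obtain
$$\Delta_p(\pi)=\Psi+\big(s-\tfrac12\big)^2+\big(s-\tfrac12\big)D\ \ge\ \Psi-\frac{D^2}4.$$

Suppose (5) holds. The Lipschitz bound of Lemma 14 gives
$$|D|\le49\,\mathrm{dist}(w',Z)+\|w-w'\|\le50\big(\mathrm{dist}(w,Z)+\|w-w'\|\big).$$
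Hence $D^2/4\le\Psi$ in every model, and $g(\pi)\ge0$.

Suppose (5) fails at some point of $Z_0$, with error $D_0\ne0$. For each $s\in[0,1]$, an exact model gives $\Delta_p(\pi)=(s-\frac12)^2+(s-\frac12)D_0$. This is negative when $s-\frac12$ is small and opposite in sign to $D_0$. So $g(\pi)<0$.

Thus some network policy has $g(\pi)\ge0$ exactly when the machine runs forever. Lemma 3 completes the reduction for both notions of regret. ∎

### B.3 Proof of Theorem 9

Call a Turing machine *immortal* if it runs forever from some configuration, with an arbitrary state and an arbitrary two-way infinite tape. Hooper (1966) proved that immortality is undecidable. We may assume the machine has at least one instruction. We use a standard affine encoding of tapes, as Blondel et al. (2001) did for piecewise affine systems.

*Step 1: a compact transition relation.* Let the alphabet be $\{0,\dots,k-1\}$, and put $f_c(x)=(2c+x)/(2k)$. These maps send $[0,1]$ injectively onto disjoint closed subintervals. Choose distinct rational codes $[q]\in[0,1]$ for the states, and likewise $[c]$ for the symbols.

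Define $\mathcal R\subseteq[0,1]^4\times[0,1]^4$ as follows. Suppose that in state $q$, reading $a$, the machine writes $b$, enters $q'$ and moves right. For each symbol $c$ and all $x,y\in[0,1]$, include the pair
$$\Big(\big([q],[a],x,f_c(y)\big),\ \big([q'],[c],f_b(x),y\big)\Big).$$
Treat left moves symmetrically. Then $\mathcal R$ is a nonempty finite union of affine images of squares.

Encode a half-tape $c_1c_2\cdots$ by $\lim_nf_{c_1}\circ\dots\circ f_{c_n}(0)$. This turns an infinite run into an infinite $\mathcal R$-chain.

Conversely, decode any $x\in[0,1]$ by repeatedly reading off the $c$ with $x\in f_c([0,1])$ and applying $f_c^{-1}$. Continue with zeros if no such $c$ exists. The word of $f_c(x)$ is then $c$ followed by the word of $x$, so every $\mathcal R$-step decodes to a step of the machine. Hence the machine is immortal exactly when $\mathcal R$ has an infinite chain.

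*Step 2: the network.* Apply Lemma 15 with $w=(\xi_1,\xi_2,s)$, $C=1$, $E=0$ and
$$Z=\big\{(\xi,\xi,1):\xi\in[0,1]^4\big\}\ \cup\ \big(\mathcal R\times\{0\}\big).$$
Let $\pi_0$ always bet zero. Then $g(\pi_0)=\min\Psi=0$, so its regret is the rational $t$ of Lemma 3. By that lemma, it remains to show that some network policy has positive gain exactly when $\mathcal R$ has no infinite chain.

*Step 3: positive gain excludes infinite chains.* Suppose $g(\pi)=\eta>0$, and let $(\xi,\xi^+)\in\mathcal R$. The exact models for $(\xi,\xi,1)$ and $(\xi,\xi^+,0)$ give
$$A_1^\pi(\xi)+A_2^\pi(\xi)\ge2\eta,\qquad A_1^\pi(\xi)+A_2^\pi(\xi^+)\le-2\eta .$$
So $A_2^\pi$ falls by at least $4\eta$ at each step of a chain. It is bounded, so no chain is infinite.

*Step 4: without infinite chains, positive gain is possible.* For each $n$, the sequences in $([0,1]^4)^{\mathbb N}$ whose first $n$ steps lie in $\mathcal R$ form a compact set. These sets decrease and have empty intersection. So for some $n$ there is no chain with $n$ steps.

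Let $d(\xi,\xi^+)=\mathrm{dist}((\xi,\xi^+),\mathcal R)$. By compactness there is $\eta>0$ such that $d$ sums to at least $\eta$ along every sequence of $n$ steps in the cube. Define
$$W(\xi)=\sup\Big\{\sum_{j=0}^{m-1}\Big(1-\frac n\eta\,d(\xi^j,\xi^{j+1})\Big)\ :\ m\ge0,\ \xi^0=\xi,\ \xi^1,\dots,\xi^m\in[0,1]^4\Big\}.$$
Every block of $n$ consecutive terms has sum at most zero, so $0\le W\le n$. The function $W$ is a supremum of $(n/\eta)$-Lipschitz functions, so it is continuous. Prepending a step shows that $W(\xi)\ge1+W(\xi^+)$ whenever $(\xi,\xi^+)\in\mathcal R$.

By the Weierstrass theorem, choose a polynomial $P$ within $\frac18$ of $W$ on the cube. Then $P(\xi)-P(\xi^+)\ge\frac34$ on $\mathcal R$. By Lemma 14, the functions $A_1=\lambda(\frac14-P)$ and $A_2=\lambda P$ are playable for all small $\lambda>0$. The corresponding policy has
$$\Delta_p=\Psi(p)+\lambda\,\Theta(p),\qquad \Theta(p)=\big(s-\tfrac12\big)\big(\tfrac14-P(\xi_1')+P(\xi_2')\big).$$

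If $\Psi(p)=0$, then $w=w'\in Z$, and so $\Theta(p)\ge\frac18$. Therefore $\Psi$ is bounded away from zero on the compact set $\{\Theta\le0\}$. For small $\lambda$, $\Delta_p$ is positive on that set. It is positive elsewhere because $\Psi\ge0$. Its minimum over the compact box of models is therefore positive, so this policy has positive gain. ∎
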